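# Hebbian learning of recurrent connections: convergence beyond weak connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Hopfield network that receives inputs of period $T$ while its recurrent connections learn at rate $\epsilon$ by Hebb's rule with decay. Galtier, Faugeras and Bressloff proved convergence for an averaged system, which approximates this network on bounded intervals of learning time while the connections remain weak. We prove convergence for the network itself, on an infinite time horizon and at every coupling strength. First, outside an arbitrarily small fraction of excitatory initial conditions, the weights settle up to a fluctuation of order $\epsilon T$. The bound is uniform in the period and shape of the input, and it allows multistable activity. Second, when the inputs are presented slowly, the final weights are close to an equilibrium of the averaged system for a bounded number of repetitions of the input list. No repetition is needed if the connections are weak initially, however strong they become later. Finally, a network of four neurons shows that the order $\epsilon T$ is optimal and that exceptional initial conditions are unavoidable: some of its solutions have weights that oscillate forever, with an amplitude independent of the separation of time scales.

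## 1 Introduction

In a recurrent network, Hebbian plasticity closes a feedback loop. Activity modifies the synapses, and the synapses shape the activity from which they learn. The connectivity can be read as a record of the inputs only if this loop comes to rest. For fixed symmetric weights, the activity descends an energy function [Cohen and Grossberg, 1983; Hopfield, 1984]. For a single constant input, activity and weights descend one together [Dong and Hopfield, 1992].

Several inputs presented in turn make the system non-autonomous. The main theorem of [Galtier et al., 2011] (Theorem 4.1 there) states that an averaged version of this system converges to equilibrium. The passage to the averaged system requires weak connectivity, so that each input evokes a unique response, and is justified for times of order $1/\epsilon$. Averaging was later extended to noisy networks, again on bounded intervals of slow time [Galtier and Wainrib, 2012]. For the system without averaging, the strongest global results known to us come from contraction theory [Centorrino et al., 2022]. They require decay to dominate coupling, and they exclude multistability.

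Here we remove the restrictions on coupling and on time. For most initial conditions, we show that the weights of the original network converge up to an error $O(\epsilon T)$, and we identify their limit. We also show that neither the order of the error nor the word "most" can be improved. The proof rests on the fact that activity and excitatory weights together form a cooperative system.

Several results on cooperative systems are close to ours. Almost every bounded solution of an irreducible autonomous cooperative system approaches the equilibria [Hirsch, 1985]. We borrow Hirsch's ideas of comparing one solution with time shifts of another and of counting along an ordered segment of initial conditions. Singular perturbations of such systems are treated in [Wang and Sontag, 2007], assuming that the fast variables have a globally attracting equilibrium.

Under periodic forcing, typical solutions approach periodic solutions whose period is some multiple of $T$ [Poláčik and Tereščák, 1992; Wang et al., 2021]. This alone does not make the weights settle, since a period of order $1/\epsilon$ leaves room for oscillations of order one. Stable periods are bounded for a fixed strongly monotone map and its small $C^1$ perturbations [Hess and Poláčik, 1993; Wang and Yao, 2021]. Those results do not cover the present limit, in which strong monotonicity is lost at $\epsilon=0$ and $T$ may tend to infinity. Our contribution is an estimate that is uniform in both parameters.

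Section 2 presents the model and section 3 recalls the averaged system. The convergence theorems are in section 4 and the example is in section 5. Section 6 discusses their scope. Proofs are collected in the appendix.

## 2 Model

### 2.1 Activity and learning

The potentials $V\in\mathbb R^N$ and weights $W\in\mathbb R^{N\times N}$ obey

$$
\Sigma:\qquad \dot V=-V+WS(V)+I(t),\qquad \dot W=\epsilon\big(S(V)S(V)^{\mathsf T}-\mu W\big),
$$

where $\epsilon,\mu>0$ and $S(V)_i=s(V_i)$. We assume that $s$ is $C^2$, with $0<s\le S_m$ and $0<s'\le S'_m$. Every increasing logistic sigmoid qualifies. The input is piecewise continuous and has period $T\ge1$. We write

$$Y=(V,W),\qquad u=S(V),\qquad d=N+N^2,\qquad \eta=\epsilon T .$$

Inequalities between arrays are entrywise, and a scalar added to an array is added to every entry. We denote the largest absolute entry by $|\cdot|$ and the sum of the absolute entries by $|\cdot|_1$. The Euclidean norm and its operator norm are written $\|\cdot\|$. The sum of the coordinates of $Y$ is $h(Y)$, and the time average of a periodic function $f$ is $\langle f\rangle$.

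Fix any $b>0$, and suppose that $|I|\le b$, $|V^0|\le b$ and $0\le W^0\le b$. For $\lambda\in[0,1]$, let $Y_\lambda=(V_\lambda,W_\lambda)$ be the solution with

$$Y_\lambda(0)=(V^0,\,W^0+\lambda).$$

Our statements hold for every such segment and for most $\lambda$, in the sense of Lebesgue measure. By Fubini's theorem they extend to initial conditions drawn from any bounded, compactly supported density on $\{W\ge0\}$.

Unless stated otherwise, positive constants $c,C,c_0,\dots$ depend only on $N,s,\mu,b$. In particular they are independent of $\epsilon$, $T$ and the shape of $I$.

Put $w_*=b+1+S_m^2/\mu$. The box

$$Q=\{\,|V|\le b+Nw_*S_m,\quad 0\le W\le w_*\}$$

is forward invariant and contains every $Y_\lambda(0)$. Let $H$ be the sum of its side lengths. On $Q$, both $s$ and $s'$ are bounded below by positive constants, and

$$|\dot W|\le C_0\epsilon. \tag{1}$$

### 2.2 Order structure

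A *cycle* is a periodic solution in $Q$ having a multiple of $T$ as a period. It is *linearly stable* if its Floquet multipliers have modulus at most one.

**Lemma 2.1.** *Let $Y,Y'$ be solutions in $Q$ with $Y(t_0)\le Y'(t_0)$. Then $Y\le Y'$ at all later times. Moreover:*

1. *If $W'(t_0)-W(t_0)\ge\gamma\ge0$, then $Y'(t)-Y(t)\ge c_0\gamma$ for $1\le t-t_0\le2/\epsilon$.*
2. *If $Y,Y'$ are cycles, then $\big\langle\min_{ij}(W'_{ij}-W_{ij})\big\rangle\ge c_1\big\langle|Y'-Y|_1\big\rangle$.*

*Proof.* See appendix 7.1.

The next lemma is a version of the known convergence to cycles [Poláčik and Tereščák, 1992; Wang et al., 2021]. We include a proof of the form we need.

**Lemma 2.2.** *For almost every $\lambda$ there is a linearly stable cycle $Z_\lambda$ such that $Y_\lambda(t)-Z_\lambda(t)\to0$.*

*Proof.* See appendix 7.2.

## 3 The averaged system

Call the input *cyclic* if it takes the values $I^{(1)},\dots,I^{(M)}$ in turn, each for a time $\tau=T/M$. Let $\mathcal I_k$ be the $N\times kM$ matrix whose columns are this list repeated $k$ times. For $\mathcal V\in\mathbb R^{N\times kM}$, consider

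$$
\Sigma'_k:\qquad \dot{\mathcal V}=-\mathcal V+WS(\mathcal V)+\mathcal I_k,\qquad 
\dot W=\epsilon\Big(\frac1{kM}S(\mathcal V)S(\mathcal V)^{\mathsf T}-\mu W\Big).
$$

The averaged system of [Galtier et al., 2011] is $\Sigma'_1$, and its derivation requires $S'_m\|W\|<1$ throughout learning. Taking $k>1$ allows successive presentations of the same input to evoke different responses.

The equilibria of $\Sigma'_k$ are the zeros of the residual

$$
\mathcal R_k(\mathcal V,W)=\big|-\mathcal V+WS(\mathcal V)+\mathcal I_k\big|+\Big|\frac1{kM}S(\mathcal V)S(\mathcal V)^{\mathsf T}-\mu W\Big| .
$$

Let $\mathcal E_k$ be the set of their weight matrices.

## 4 Convergence

### 4.1 Settling of the weights

We measure the failure of the weights to converge by

$$\operatorname{osc}W=\max_{ij}\Big(\limsup_{t\to\infty}W_{ij}(t)-\liminf_{t\to\infty}W_{ij}(t)\Big).$$

**Theorem 4.1.** *For every $p\in(0,1)$ there is a constant $C_p$, depending only on $p,N,s,\mu,b$, with the following property. For all $\epsilon>0$, $T\ge1$, and all $I,V^0,W^0$ as in section 2,*

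$$\operatorname{osc}W_\lambda\le C_p\,\epsilon T \tag{2}$$

*for every $\lambda$ outside a set of measure at most $p$. In addition,*

$$\int_0^1\operatorname{osc}W_\lambda\,d\lambda\le C(\epsilon T)^{1/(N+1)}. \tag{3}$$

*Proof.* See appendix 7.5.

No relation between the gain, the decay and the number of neurons is assumed, and equilibria need not be isolated. By (3), the initial conditions that lead to an oscillation of any given size have measure $O((\epsilon T)^{1/(N+1)})$.

The proof has two ingredients. The first is a quantitative substitute for Hirsch's limit set dichotomy. If enough short shifts of one cycle lie below another cycle, then the entire ranges of their weights are almost ordered.

**Proposition 4.2.** *There is an integer $L\ge2$, depending only on $N,s,\mu,b$, with the following property. Let $Z=(V,W)$ and $Z'=(V',W')$ be cycles, and let $K$ be a positive integer with $K\eta\le1$. If $Z(\cdot+kT)\le Z'$ for at least $L$ integers $k\in[0,K]$, then*

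$$W(t)\le W'(t')+C_0K\eta\qquad\text{for all }t,t'.$$

*Proof.* See appendix 7.3.

The second ingredient supplies these shifts for initial conditions that are only $O(\eta)$ apart.

**Proposition 4.3.** *For every $p\in(0,1)$ there are an integer $K$ and a number $R_0\ge K$, depending only on $p,N,s,\mu,b$, with the following property. Suppose that $R\ge R_0$ and $\delta=R\eta\le p/10$. For every $\lambda$ outside a set of measure at most $p$, we have $\lambda\in[\delta,1-\delta]$, and at least $L$ integers $k\in[0,K]$ satisfy*

$$Y_{\lambda-\delta}(t)\le Y_\lambda(t+kT)\le Y_{\lambda+\delta}(t)\qquad\text{for all large }t. \tag{4}$$

*Proof.* See appendix 7.4.

### 4.2 The learned connectivity

For slowly presented inputs, the final weights are described by the equilibrium equations of section 3.

**Theorem 4.4.** *Let the input be cyclic, with $T\ge M$, and let $p\in(0,1)$. There are $K$ and $C_p$, depending only on $p,M,N,s,\mu,b$, with the following property. For every $\lambda$ outside a set of measure at most $p$, there are $k\in\{1,\dots,K\}$ and a pair $(\mathcal V,\overline W)$, with entries bounded by $C$, such that*

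$$
\limsup_{t\to\infty}|W_\lambda(t)-\overline W|\le C_p\,\epsilon T,\qquad
\mathcal R_k(\mathcal V,\overline W)\le C_p\Big((\epsilon T)^{1/2}+(M/T)^{1/5}\Big).
$$

*If also $S'_m\|W_\lambda(0)\|<1$, one can take $k=1$.*

*Consequently, fix the inputs $I^{(a)}$ and a tolerance $\gamma>0$. If $\epsilon T$ and $M/T$ are small enough, then for all these $\lambda$ the weights eventually stay within $\gamma$ of a single element of $\mathcal E_k$.*

*Proof.* See appendix 7.6.

The condition for $k=1$ concerns only the initial weights. Thus a typical network that starts with weak connections ends near an equilibrium of $\Sigma'_1$, even if learning takes it far outside the region where $\Sigma'_1$ was derived.

## 5 A network with oscillating weights

Take four neurons labelled $0,1,2,3$, with $\mu=1$ and $s(v)=1/(1+e^{-gv})$. For $A\subset\{1,2,3\}$, let $(A,j)$ denote the input that gives $j$ to neuron $0$, gives $5$ to the neurons of $A$, and gives $-5$ to the remaining neurons. The indices $1,2,3$ are read cyclically. We present the following $M=100$ inputs in order.

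- For $i=1,2,3$: the input $(\emptyset,-5)$, then $(\{i\},-\frac{11}{200})$, then $(\{i,i+1\},-\frac12)$ twice.
- The input $(\emptyset,-5)$, then $(\{1,2,3\},-\frac{33}{200})$, then $(\{1,2,3\},-\frac12)$ five times.
- The input $(\emptyset,5)$, 81 times.

In each of the first four blocks, neuron $0$ is *reset*, then *reads* whether a weight or a sum of weights exceeds a threshold, and then *holds* the answer by self-excitation. This memory lets $W_{0i}$ act on $W_{0,i+1}$ in one direction, even when $W$ is symmetric.

**Theorem 5.1.** *There are $g,T_0,\eta_0>0$ such that, whenever $T\ge T_0$ and $\epsilon T\le\eta_0$, this network has the following properties.*

1. *Every solution satisfies $\operatorname{osc}W\ge\epsilon T/300$.*
2. *Some solution with positive symmetric weights satisfies $\operatorname{osc}W\ge1/300$.*

*Proof.* See appendix 7.7.

The first statement shows that the order in (2) is optimal. The second shows that convergence from every initial condition, which holds for the averaged system, fails for the original network, however well the time scales are separated.

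## 6 Discussion

Weak connectivity is not needed for slow Hebbian learning to produce a stable correlation structure. At strong coupling, the response to an input can depend on earlier inputs, and this can sustain oscillations of the weights. The order structure confines large oscillations to a small set of initial conditions.

The results have limits. The initial weights must be nonnegative, whereas the energy argument for the averaged system allows either sign. Our constants grow rapidly with $N$ and $1/p$. We claim optimality for the exponent in (2), but not for those in (3) or in the residual bound. We have also not determined whether values $k>1$ are actually needed in Theorem 4.4 when the initial connections are strong.

## 7 Appendix

We repeatedly use the following fact. If $f$ is nondecreasing on a subset of $[0,1]$ of full measure, and its values lie in an interval of length $H$, then

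$$\int_0^{1-\delta}\big(f(\lambda+\delta)-f(\lambda)\big)\,d\lambda\le H\delta. \tag{5}$$

### 7.1 Proof of lemma 2.1

Let $\Delta$ denote a primed quantity minus the unprimed one. Then $\Delta u_j=q_j\Delta V_j$ with $c\le q_j(t)\le C$, and

$$
\begin{aligned}
\Delta\dot V_i&=-\Delta V_i+\sum_jW_{ij}q_j\Delta V_j+\sum_ju'_j\Delta W_{ij},\\
\Delta\dot W_{ij}&=\epsilon\big(u'_jq_i\Delta V_i+u_iq_j\Delta V_j-\mu\Delta W_{ij}\big).
\end{aligned} \tag{6}
$$

This linear system has nonnegative off-diagonal coefficients, so it preserves nonnegativity.

In case 1, we get $\Delta W\ge e^{-2\mu}\gamma$ for $0\le t-t_0\le2/\epsilon$. Hence $\Delta\dot V_i\ge-\Delta V_i+c\gamma$ on this interval, and the claim follows.

In case 2, recall that a periodic solution of $\dot x=-ax+f$, with $a>0$, equals $\int_0^\infty e^{-ar}f(t-r)\,dr$. Applied to $\Sigma$, this shows that $W\ge c$ on every cycle. Applied to (6), it gives, for all $i,j$,

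$$
\Delta V_i(t)\ge\psi(t):=c\int_0^\infty e^{-r}|\Delta V(t-r)|_1\,dr,\qquad
\Delta W_{ij}(t)\ge c\epsilon\int_0^\infty e^{-\epsilon\mu r}\psi(t-r)\,dr .
$$

Thus $\langle\min_{ij}\Delta W_{ij}\rangle\ge c\langle|\Delta V|_1\rangle$. Averaging the second equation of (6) gives $\langle|\Delta W|_1\rangle\le C\langle|\Delta V|_1\rangle$. Together these prove the claim. ∎

### 7.2 Proof of lemma 2.2

In this subsection only, constants may depend on $\epsilon,T,I$. Let $P:Q\to Q$ be the period map. Its derivative is Lipschitz. The variational equation has the form (6), and its positive coefficients connect every coordinate to every other. Hence the entries of $DP$ lie in an interval $[a_1,a_2]$ with $a_1>0$.

Let $B_n=A_{n-1}\cdots A_0$ be a product of matrices with entries in $[a_1,a_2]$. For $n\ge1$, any two entries of $B_n$ have ratio at most $(a_2/a_1)^2$. For a vector $x$, the ratios $(B_nx)_i/(B_n\mathbf 1)_i$ evolve with $n$ by stochastic matrices whose entries are bounded below. Their spread therefore contracts at each step by a fixed factor $e^{-3\alpha}<1$, as in [Birkhoff, 1957]. Consequently

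$$|B_nx|\le2e^{-3\alpha n}|B_n\mathbf 1|\,|x|\quad\text{if $B_nx$ has entries of both signs.} \tag{7}$$

Put $y_n=Y_\lambda(nT)$ and $\ell_n=\log|DP^n(y_0)|$. Comparability of entries gives $e^{\ell_n}\le C\partial_\lambda h(y_n)$, whose integral over $\lambda$ is at most $CH$. By the Borel–Cantelli lemma, for almost every $\lambda$ we have $\ell_n\le2\log n$ for all large $n$. Fix such a $\lambda$.

Since $\ell_n-\alpha n\to-\infty$, infinitely many $m\ge1$ satisfy $\ell_{m+n}\le\ell_m+\alpha n$ for all $n\ge0$. For these $m$, comparability gives $|DP^n(y_m)\mathbf 1|\le Ce^{\alpha n}$, with $C$ independent of $m$. By compactness we can choose two of them, $m<m+k$, with $y_m$ and $y_{m+k}$ as close as we wish.

Write $x_n=y_{m+k+n}-y_{m+n}=B_nx_0$, where $A_j$ is the average of $DP$ on the segment from $y_{m+j}$ to $y_{m+k+j}$. If some $x_n$ is nonnegative or nonpositive, then $j\mapsto y_{m+n+jk}$ is monotone and converges.

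Otherwise (7) applies for every $n$. As long as $x_0,\dots,x_{n-1}$ are small enough that $A_j\le e^\alpha DP(y_{m+j})$ for $j<n$, it gives $|x_n|\le2Ce^{-\alpha n}|x_0|$. For small $x_0$ this holds for all $n$ by induction, so $j\mapsto y_{m+jk}$ is a Cauchy sequence.

In both cases $Y_\lambda$ approaches a cycle $Z_\lambda$. Entrywise, $DP(y_n)\ge(1-o(1))DP(Z_\lambda(nT))$. A multiplier of modulus greater than one would therefore make $\ell_n$ grow linearly, which is excluded. ∎

### 7.3 Proof of proposition 4.2

Choose an integer $n\ge2/(c_0c_1)$ and set $L=2n^d+2$. Let

$$\mathcal K=\{k\in\mathbb Z:\ Z(\cdot+kT)\le Z'\}.$$

By order preservation and periodicity, it suffices to check the defining inequality at one time. For every $k\in\mathcal K$,

$$\big\langle|Z'-Z(\cdot+kT)|_1\big\rangle=\langle h(Z')\rangle-\langle h(Z)\rangle=:a .$$

Let $\mathcal K_0$ consist of $L$ elements of $\mathcal K\cap[0,K]$, and put

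$$G(t)=\frac1L\sum_{k\in\mathcal K_0}|Z'(t)-Z(t+kT)|_1 .$$

Then $\langle G\rangle=a$.

Take any $l\in\mathcal K$. We show that $\mathcal K$ meets $[l+1,l+K]$. Put

$$\gamma(t)=\min_{ij}\big(W'_{ij}(t-lT)-W_{ij}(t)\big).$$

Lemma 2.1(2) gives $\langle\gamma\rangle\ge c_1a$. There is therefore a time $t$ with $\gamma(t-1)\ge c_1G(t)$.

At least $L/2>n^d$ of the points $Z(t+kT)$, $k\in\mathcal K_0$, lie in the cube between $Z'(t)-2G(t)$ and $Z'(t)$. Divide this cube into $n^d$ equal cubes. We find $k_1<k_2$ in $\mathcal K_0$ with

$$|Z(t+k_2T)-Z(t+k_1T)|\le 2G(t)/n\le c_0\gamma(t-1).$$

Apply lemma 2.1(1) to $Z$ and $Z'(\cdot-lT)$, starting at time $t-1$. Since $1\le1+k_1T\le2/\epsilon$, we get

$$Z(t+k_2T)\le Z(t+k_1T)+c_0\gamma(t-1)\le Z'(t+k_1T-lT).$$

Hence $l+k_2-k_1\in\mathcal K$, as claimed.

The set $\mathcal K$ is periodic and nonempty, and its gaps are at most $K$. Given any $t,t'$, we can thus choose $l\in\mathcal K$ with $|t'+lT-t|\le KT$. By (1),

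$$W(t)\le W(t'+lT)+C_0K\eta\le W'(t')+C_0K\eta .\qquad∎$$

### 7.4 Proof of proposition 4.3

Set

$$
D=\frac{30H}{p},\qquad n=\Big\lceil\frac{40H}{c_0^2p}\Big\rceil,\qquad E=\Big\lceil\frac{2D}{c_0}\Big\rceil^{d},\qquad K=LE^{n+1},
$$

and $R_0=\max\{(K+1)^2,\ 2C_0K/c_0\}$. Put $r_0=\lfloor p/(10\delta)\rfloor\ge1$, so that $p/20\le r_0\delta\le p/10$. We consider

$$\lambda\in\Lambda=[p/10,\,1-p/10],\qquad m\in\mathcal M=\{2,\dots,\lfloor1/\eta\rfloor+1\}.$$

Note that $\#\mathcal M\ge1/(2\eta)$, and that $(m+K)T\le2/\epsilon$ for $m\in\mathcal M$.

Write $y_j(\lambda)=Y_\lambda(jT)$. For $0\le r\le r_0$, let $B_j(r)$ be the box with lower corner $y_j(\lambda-r\delta)$ and upper corner $y_j(\lambda+r\delta)$. Let $\beta_j(r)$ be the sum of its side lengths. By lemma 2.1(1),

$$\{y:\ |y-y_j(\lambda)|\le c_0r\delta\}\subset B_j(r)\qquad\text{if }1\le jT\le2/\epsilon. \tag{8}$$

Define the sets of return times

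$$A_j(r)=\{k\in\{0,\dots,K\}:\ y_{j+k}(\lambda)\in B_j(r)\}.$$

By order preservation, these sets increase with both $j$ and $r$, and every $k\in A_j(1)$ satisfies (4). It suffices to find $m$ with $\#A_m(1)\ge L$.

**Step 1: choice of a time.** Call $r\in\{2,\dots,r_0\}$ a *jump* of $(m,\lambda)$ if $\beta_m(r)-\beta_m(r-1)>c_0^2r\delta/2$. We require three properties:

- (a) $A_{m-1}(r)=A_{m+K}(r)$ for $1\le r\le r_0$.
- (b) There are at most $n$ jumps.
- (c) $\beta_m(r)\le Dr\delta$ for $1\le r\le r_0$.

For fixed $\lambda$, the integer $\sum_{r=1}^{r_0}\#A_j(r)$ increases at most $(K+1)r_0$ times as $j$ grows. Each increase violates (a) for at most $K+1$ values of $m$. So (a) fails for a fraction of $\mathcal M$ that is at most $2\eta(K+1)^2r_0\le p/5$.

For fixed $m$, put $f(x)=h(y_m(x))$ and $a(x)=f(x+\delta)-f(x)$. Then

$$\beta_m(r)-\beta_m(r-1)=a(\lambda+(r-1)\delta)+a(\lambda-r\delta).$$

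By (5), the integral over $\Lambda$ of the number of jumps is at most

$$2\sum_{r\ge1}\operatorname{meas}\{a>c_0^2r\delta/4\}\le\frac{8}{c_0^2\delta}\int_0^{1-\delta} a\le\frac{8H}{c_0^2}.$$

Thus (b) fails on a set of $\lambda$ of measure at most $p/5$.

For (c) we use the Hardy–Littlewood inequality: for a positive measure of mass at most $H$ on the line, the centres of intervals on which its average density exceeds $z$ form a set of measure at most $3H/z$. Apply this to $df$ with $z=D/2$. Then (c) fails on a set of measure at most $6H/D=p/5$.

Average these bounds over $m\in\mathcal M$, and add the measure $p/5$ of $[0,1]\setminus\Lambda$. Outside a set of measure $4p/5$, every $\lambda$ admits an $m$ satisfying (a), (b) and (c). Fix such a pair, and write $A(r)=A_m(r)$.

**Step 2: if $r\ge2$ is not a jump, then $A(r-1)=A(r)$.** Let $k\in A(r)$. By (a), $y_{m-1+k}(\lambda)\in B_{m-1}(r)$. By (1), the weights of this point differ from those of $y_{m-1}(\lambda)$ by at most $C_0K\eta\le c_0\delta/2$. By (8), each of them is therefore at least $c_0r\delta/2$ away from the corresponding weight of either corner.

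Apply lemma 2.1(1) over one period. The point $y_{m+k}(\lambda)$ lies in $B_m(r)$ with a margin of at least $c_0^2r\delta/2$ in every coordinate. Since $r$ is not a jump, replacing $r$ by $r-1$ moves each corner by at most this margin. Hence $k\in A(r-1)$.

**Step 3: for every $r\ge2$, we have $\#A(r-1)\ge\#A(r)/E$.** By (c), the box $B_m(r)$ is covered by $E$ cubes of side $c_0(r-1)\delta$. One cube contains $y_{m+k}(\lambda)$ for at least $\#A(r)/E$ values $k\in A(r)$. Let $k_1$ be the smallest of these values. By (8) at time $m+k_1$, each difference $k-k_1$ belongs to $A_{m+k_1}(r-1)$. By (a), this set equals $A(r-1)$.

**Step 4: conclusion.** The box $Q$ is covered by $E$ cubes of side $c_0r_0\delta$. The argument of step 3 therefore gives $\#A(r_0)\ge K/E$. As $r$ decreases from $r_0$ to $1$, the set $A(r)$ shrinks at most $n$ times, and each time by a factor of at most $E$. Thus $\#A(1)\ge K/E^{n+1}=L$. ∎

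### 7.5 Proof of theorem 4.1

Each function $\lambda\mapsto\liminf_t(W_\lambda)_{ij}(t)$ is nondecreasing. Let $f$ be their sum over $i,j$.

Suppose that the cycles $Z_\lambda$ and $Z_{\lambda+\delta}$ exist, that $K\eta\le1$, and that the second inequality in (4) holds for $L$ integers $k\in[0,K]$. This inequality passes to the cycles. Proposition 4.2 then gives

$$\operatorname{osc}W_\lambda\le f(\lambda+\delta)-f(\lambda)+C_0K\eta. \tag{9}$$

To prove (2), take $K,R_0$ from proposition 4.3 and set $\delta=R_0\eta$. If $\delta>p/10$, the claim follows from $\operatorname{osc}W_\lambda\le w_*$. Otherwise, lemma 2.2 and proposition 4.3 show that (9) holds outside a set of measure $p$. By (5), $f(\lambda+\delta)-f(\lambda)\le H\delta/p$ outside another set of measure $p$. Replacing $p$ by $p/2$ proves (2).

To prove (3), take

$$\delta=C_1\eta^{1/(N+1)},\qquad K=L\big\lceil H/(c_0\delta)\big\rceil^N .$$

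We may assume $\delta\le1$. Then $K\eta\le C\delta/C_1^{N+1}$, so a large $C_1$ ensures $K\eta\le1$ and $C_0K\eta\le c_0\delta$.

Let $\lambda\le1-\delta$. At least $L$ of the vectors $V_\lambda(mT)$, $1\le m\le K$, lie in one cube of side $c_0\delta$. Let $m_1$ be the first of their indices. For each of these indices $m$, (1) and lemma 2.1(1) give

$$Y_\lambda(mT)\le Y_\lambda(m_1T)+c_0\delta\le Y_{\lambda+\delta}(m_1T).$$

Hence (9) holds for almost every $\lambda\le1-\delta$. Integrating it, we bound the left side of (3) by $H\delta+c_0\delta+w_*\delta$. ∎

### 7.6 Proof of theorem 4.4

Here constants may also depend on $p$ and $M$. We discard finitely many sets of measure at most $p$, and rescale $p$ at the end. In particular we assume (2). We may also assume that $\eta$ is small and $\tau$ is large, since the residual bound is otherwise trivial with $k=1$.

**Step 1: an approximate period.** Apply proposition 4.3, with $R$ a large constant. Since $L\ge2$, (4) holds for some $k\in\{1,\dots,K\}$.

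Suppose that $S'_m\|W_\lambda(0)\|<1$. We show that $k=1$ can be chosen. A nonnegative matrix has nonnegative leading singular vectors, so $\|W^0+\lambda\|$ increases at least at unit rate in $\lambda$. After discarding an interval of length $p$, we may assume $S'_m\|W_\lambda(0)\|\le1-2\kappa$, where $\kappa=pS'_m/2$.

By (1), $S'_m\|W_\lambda(t)\|\le1-\kappa$ up to a time $t_*=c/\epsilon\in[1,2/\epsilon]$. The difference $X=V_\lambda(\cdot+T)-V_\lambda$ satisfies

$$\dot X=-X+W_\lambda\big(S(V_\lambda+X)-S(V_\lambda)\big)+O(\eta).$$

Thus $\|X(t_*)\|\le Ce^{-\kappa c/\epsilon}+C\eta\le C\eta$. For large $R$ this gives $|Y_\lambda(t_*+T)-Y_\lambda(t_*)|\le c_0\delta$. Lemma 2.1 then yields (4) with $k=1$.

In either case, write $Z_\lambda=(V,W)$ from now on. Both $Z_\lambda$ and $Z_\lambda(\cdot+kT)$ lie between $Z_{\lambda-\delta}$ and $Z_{\lambda+\delta}$. Apply (5) to $\lambda\mapsto\langle h(Z_\lambda)\rangle$. Outside a further set of measure $p$,

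$$\big\langle|Z_\lambda(\cdot+kT)-Z_\lambda|_1\big\rangle\le 2H\delta/p\le C\eta. \tag{10}$$

**Step 2: the drift is small.** Put $D(t)=W(t+kT)-W(t)$. By (10), $\langle|\dot D|\rangle\le C\epsilon\eta$. Hence the average over $t_0\in T\mathbb Z$ of $|D(t_0+ikT)-D(t_0)|$ is at most $Ci\eta^2$. On the other hand, (2) gives

$$\Big|\sum_{i=0}^{j-1}D(t_0+ikT)\Big|=|W(t_0+jkT)-W(t_0)|\le C\eta .$$

The average of $|D(t_0)|$ is therefore at most $C(\eta/j+j\eta^2)$. With $j=\lceil\eta^{-1/2}\rceil$, it is at most $C\eta^{3/2}$.

**Step 3: a consequence of linear stability.** By the Perron–Frobenius theorem, the variational equation along $Z_\lambda$ has a positive solution $(\xi,\Omega)$ that is multiplied by a factor at most one over each period of the cycle. Put $\omega=|\Omega|_1$ and $\theta=|\xi|_1/\omega$. The function $\theta$ is periodic, and the equation for $\Omega$ gives

$$\epsilon(c\theta-\mu)\le\dot\omega/\omega\le\epsilon(C\theta-\mu).$$

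Since $\langle\dot\omega/\omega\rangle\le0$, we have $\langle\theta\rangle\le C$. By step 2 and Markov's inequality, some $t_0\in T\mathbb Z$ satisfies

$$|D(t_0)|\le C\eta^{3/2},\qquad\int_{t_0}^{t_0+kT}\theta\le CT. \tag{11}$$

On the window $[t_0,t_0+kT]$, the function $\omega$ then varies by at most a constant factor.

Let $\Phi(t,r)\ge0$ be the propagator of $A(t)=-\mathrm{Id}+W\operatorname{diag}(s'(V_i))$, and let $\phi(t,r)=|\Phi(t,r)|_1$. We claim that

$$|\Phi(t,r)x|_1\ge c\,\phi(t,r)\,|x|_1\qquad\text{for }x\ge0,\ t\ge r .$$

Since $W\ge c$ on cycles, every entry of $\Phi(r+1,r)$ lies in $[c,C]$. For $t\ge r+1$ the columns of $\Phi(t,r)$ are therefore comparable, which gives the claim. For $t\le r+1$, it follows from $\phi\le C$ and $\Phi_{ii}\ge e^{-1}$.

Consider one presentation $[t_1,t_1+\tau]$ within the window. We have $\dot\xi=A\xi+\Omega u$ and $|\Omega u|_1\ge c\omega$. Variation of constants and the claim give

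$$\int_{t_1}^t\phi(t,r)\,dr\le C\theta(t).$$

By (11), the function $f(r)=\int_r^{t_1+\tau}\phi(t,r)\,dt$ therefore satisfies $\int_{t_1}^{t_1+\tau}f\le C\tau$.

**Step 4: the activity settles during each presentation.** The antisymmetric part of $W$ decays exponentially, so it vanishes on a cycle. During the presentation, the Hopfield energy

$$-\tfrac12u^{\mathsf T}Wu-I^{\mathsf T}u+\sum_i\int_0^{V_i}v\,s'(v)\,dv$$

is bounded and has derivative $-\sum_is'(V_i)\dot V_i^2+O(\epsilon)$. Hence $\int_{t_1}^{t_1+\tau}|\dot V|^2\le C$. By Markov's inequality, there is $r\in(t_1,t_1+\tau^{4/5})$ with

$$f(r)\le C\tau^{1/5},\qquad|\dot V(r)|\le C\tau^{-2/5}.$$

Within the presentation, $\ddot V=A\dot V+\dot Wu$. Therefore

$$\int_r^{t_1+\tau}|\dot V|\le f(r)|\dot V(r)|+C\epsilon\int_r^{t_1+\tau}f\le C(\tau^{-1/5}+\eta). \tag{12}$$

Take $V(r)$ as the column of $\mathcal V$ for this presentation, and set $\overline W=W(t_0)$. The first bound in the theorem follows from (2). The first term of $\mathcal R_k$ is at most $C(\tau^{-2/5}+\eta)$.

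For the second term, integrate the learning rule over the window. By (12), and because $r-t_1\le\tau^{4/5}$,

$$\frac{D(t_0)}{k\eta}=\frac1{kM}S(\mathcal V)S(\mathcal V)^{\mathsf T}-\mu\overline W+O(\tau^{-1/5}+\eta).$$

The left side is $O(\eta^{1/2})$ by (11). This proves the residual bound.

The last assertion follows by compactness. For fixed inputs and $k\le K$, every limit point of a bounded sequence along which $\mathcal R_k\to0$ is an equilibrium of $\Sigma'_k$. ∎

### 7.7 Proof of theorem 5.1

We fix a small absolute constant $\kappa>0$. We then take $g$ large, and finally $T_0$ large and $\eta_0$ small.

The box $\{|V|\le10,\ 0\le W\le1\}$ is forward invariant, and every solution enters it. In this box each recurrent input lies in $[0,4]$. After a bounded transient, a neuron receiving $5$ therefore has $V_i\ge1/2$, and a neuron receiving $-5$ has $V_i\le-1/2$. Their rates are within $e^{-g/2}$ of $1$ and $0$ respectively.

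Neuron $1$ receives $-5$ in the first presentation and $5$ in the second. In each period spent in the box, the increments of $W_{11}$ over these two presentations thus differ by at least $2\epsilon\tau/3$. One of them has size at least $\epsilon\tau/3=\eta/300$. This proves statement 1.

For statement 2 we place a rotation near a repelling plane, an idea that goes back to [Smale, 1976].

**Step 1: the period map.** Each of the neurons $1,2,3$ receives $5$ in exactly 11 presentations, and neuron $0$ receives $5$ in 81. Over a period, the mean of $u_0^2$ is therefore at least $0.805$, and the mean of $u_0u_i$ is at most $0.115$. It follows that the conditions

$$W_{00}\ge0.8,\qquad W_{0i}\le0.12\quad(i=1,2,3) \tag{13}$$

persist from the start of one period to the start of the next. Assume that they hold. At the start of a period, put $x_i=200W_{0i}-11$, and let $\bar x$ be the mean of $x_1,x_2,x_3$. The weights vary by $O(\eta)$ within the period.

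Consider block $i$, and put $\nu=\kappa/800$. After the reset, all potentials are at most $-1/2$.

- Suppose $x_i>\kappa$. After a bounded transient in the read, $\dot V_0\ge-V_0+2\nu$. So $V_0$ passes above $\nu$ in bounded time. It stays there during the holds, because $\dot V_0\ge-\nu+0.79\,s(\nu)-\frac12>0$ at $V_0=\nu$.
- Suppose $x_i<-\kappa$. At $V_0=-\nu$ we have $\dot V_0\le-3\nu+3s(-\nu)+O(\eta)<0$ during the read, and $\dot V_0\le\nu+s(-\nu)+0.37-\frac12<0$ during the holds. So $V_0\le-\nu$ throughout.

The same argument applies to the fourth block, with $\bar x$ in place of $x_i$.

Now integrate the equation for $W_{0i}$ over the period. Each of the 11 presentations that activate neuron $i$ contributes its average of $2u_0-1$. The next value of $x$ is thus

$$x^+=x+\eta\,(-x+F+6\sigma_*\mathbf 1+e),\qquad F_i=\rho_i+2\sigma_i+2\sigma_{i-1},\qquad|e|\le\kappa. \tag{14}$$

Here $\rho_i,\sigma_i,\sigma_*\in[-1,1]$ come from the read of block $i$, the holds of block $i$, and the fourth block respectively. The term $e$ absorbs the transients, the sigmoid tails and the variation of the weights. By the two cases above, we can take

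$$\rho_i=\sigma_i=\operatorname{sgn}x_i\ \text{ if }|x_i|>\kappa,\qquad\sigma_*=\operatorname{sgn}\bar x\ \text{ if }|\bar x|>\kappa .$$

**Step 2: a solution that stays near a plane.** Since $|F|\le5$, the inequality $\bar x>\kappa$ implies $\bar x^+\ge(1-\eta)\bar x+\eta(1-\kappa)>\kappa$. Likewise $\bar x<-\kappa$ persists.

Take $V(0)=0$ and a symmetric $W(0)$, with $W_{00}=1$, with $W_{ij}=1/2$ for $i,j\ge1$, and with

$$x=(1,-1,0)+\zeta\mathbf 1,\qquad\zeta\in[-1,1].$$

These weights are positive and satisfy (13). The set of $\zeta$ for which $\bar x$ eventually exceeds $\kappa$ is relatively open and contains $1$. The set for which it eventually falls below $-\kappa$ is relatively open and contains $-1$. These sets are disjoint, so by connectedness some $\zeta$ belongs to neither. For that solution, $|\bar x|\le\kappa$ in every period.

**Step 3: this solution rotates.** On the plane $\Pi=\{y\in\mathbb R^3:\sum_iy_i=0\}$, the map $y^\perp_i=(y_{i-1}-y_{i+1})/\sqrt3$ is a quarter turn. Call $(\rho,\sigma)\in[-1,1]^6$ *admissible* for $y\in\Pi$ if $\rho_i=\sigma_i=\operatorname{sgn}y_i$ whenever $y_i\ne0$. We claim that admissibility implies

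$$F\cdot y\ge\|y\|,\qquad F\cdot y^\perp\ge\|y\|/2. \tag{15}$$

At $y=(1,-1,0)$ we have $F=(3+2\sigma_3,\,-1,\,\rho_3+2\sigma_3-2)$. Hence

$$F\cdot y=4+2\sigma_3\ge2,\qquad F\cdot y^\perp=\frac{6-2\rho_3-2\sigma_3}{\sqrt3}\ge\frac2{\sqrt3}.$$

By cyclic permutation and change of sign, (15) holds on all six rays where a coordinate vanishes. A choice admissible inside a sector is admissible on both of its boundary rays. Linearity and the triangle inequality then give (15) everywhere.

For the solution of step 2, put $y=x-\bar x\mathbf 1$. It is bounded by an absolute constant, and initially $\|y\|=\sqrt2$. If $\|y\|\ge1/2$, at most one coordinate has $|y_i|\le2\kappa$. For the other coordinates, $|x_i|>\kappa$ and $x_i$ has the sign of $y_i$. So the values $(\rho,\sigma)$ in (14) are admissible for a point of $\Pi$ within $O(\kappa)$ of $y$. From (14) and (15),

$$\|y^+\|^2\ge\|y\|^2+2\eta\big(\|y\|-\|y\|^2-O(\kappa)\big),\qquad y^+\cdot y^\perp\ge\eta\big(\tfrac14-O(\kappa)\big).$$

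By the first inequality, $\|y\|$ increases whenever it lies in $[1/2,3/4]$. Each step has size $O(\eta)$, so $\|y\|\ge1/2$ forever. By the second, the polar angle of $y$ advances by an amount between $c\eta$ and $C\eta$ in every period.

The direction of $y$ therefore comes within $O(\eta)$ of each of the directions $\pm(2,-1,-1)$ infinitely often. At those times $\pm y_1\ge\frac12\sqrt{2/3}-O(\eta)\ge0.4$, and hence $\pm x_1\ge1/3$. The asymptotic oscillation of $W_{01}=(x_1+11)/200$ is thus at least $1/300$. ∎
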